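# Exact Source Integration of Joint Protection in Influence Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence minimization asks which few vertices to remove from a network so that a cascade from fixed sources stays small. Chen and Wang recently showed that one weighted tree per sample averages over all outcomes of the source edges. Their tree credits a plan only when one of its blockers protects the target alone. We ask whether a comparably small structure can account for $k$ blockers acting together, and we show that it can for every fixed $k$. Listing groups of outcomes, as the tree does, fails: we prove that a sample with $n$ vertices has $\Theta(n^{2^{k-1}})$ groups in the worst case. Our structure, SIO (Source-Integrated Orthants), instead gives each vertex polylogarithmically many coordinates, so that the vertices cut off by any $k$ blockers form an orthant in a constant number of them. It applies to arbitrary directed graphs and is built deterministically in near-linear time. It returns the exact protection probability of any $k$ blockers in polylogarithmic time. For a larger plan, it computes the exact probability that some $k$ of its members protect the target, in time polynomial in the plan size and $\log n$.

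## I. Introduction

In influence minimization by node blocking, we delete a set of vertices before a harmful cascade starts and aim to save as many vertices as possible [3], [4]. Under the Independent Cascade (IC) model [2], plans are compared on random samples. The SIG algorithm of Chen and Wang [1] removes part of this randomness. It samples a target and the edges among non-source vertices, and it averages exactly over the edges leaving the sources. The exponentially many source outcomes fall into at most one group per vertex of a dominator tree.

This tree misses joint protection. Suppose that a target has two in-neighbors $a$ and $b$, each activated by a source with probability $0.9$ and each certain to pass the cascade on. The plan $\{a,b\}$ saves the target with probability $0.99$. The tree credits it with $2(0.9)(0.1)=0.18$. To obtain the true value, SIG traverses the sample again for the chosen plan.

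*Can one compact sample give the exact value of every plan of $k$ blockers, without a new traversal?* The obstacle is that the sets cut off by different plans need not be nested or disjoint when $k\ge2$.

Our approach starts from another view of the dominator tree. A vertex lies in the subtree of $b$ exactly when it comes no earlier than $b$ in both the left-to-right and the right-to-left preorder. The set cut off by one blocker is therefore an orthant in two coordinates. We show that this description extends to every fixed number of blockers.

Our contributions are as follows. Here $n$ and $m$ count the vertices and edges of one sample, and $\tilde O$ hides polylogarithmic factors whose exponents depend on $k$.

- We compute $\tilde O(1)$ vertex rankings in $\tilde O(n+m)$ time. The set cut off by any $k$ blockers is an orthant in $O(1)$ of them, which we find in $\tilde O(1)$ time (Theorem 1).
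- We generalize the lowest common ancestor used by SIG to a *gate* of at most $2^{k-1}$ vertices (Theorem 2). This gives the exact exponent of the number of outcome groups (Theorem 4).
- We obtain exact source integration of joint protection in $\tilde O(n)$ space, with fast updates of the source probabilities (Theorem 3).

| Method for plans of size $k$ | Space | Time per plan |
|---|---|---|
| Traverse the sample [1] | $O(n+m)$ | $O(n+m)$ |
| Traverse a fault-tolerant subgraph [8] | $O(n)$ | $O(n)$ |
| Tabulate all plans | $O(n^k)$ | $O(1)$ |
| SIO | $\tilde O(n)$ | $\tilde O(1)$ |

**Outline.** Section II discusses earlier work, and Section III defines the problem. Section IV describes SIO, and Section V analyzes it. Section VI gives lower bounds, and Section VII concludes.

## II. Related Work

*Influence minimization.* Xie et al. [3] score single blockers by dominator trees of sampled graphs. Wang et al. [4] introduce the common-path lower bound, which counts the targets saved by one blocker acting alone. SIG [1] integrates this bound over source outcomes. Chen et al. [6] earlier averaged over seed activations in influence maximization. The reverse flow sketches of [5] retain joint effects by storing the sampled subgraph, and they recompute dominators after each selection.

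*Reachability under failures.* Choudhary [7] tests in constant time and linear space whether a given vertex stays reachable from a root after two failures. Baswana, Choudhary, and Roditty [8] preserve reachability from a root under $k$ failures with $2^kn$ edges. Van den Brand and Saranurak [9] answer pairwise queries under $k$ failures in quadratic space. Anand, Saranurak, and Wang [10] decide whether a graph stays strongly connected after $k$ edge failures, with $n^{1+o(1)}$ space and $n^{o(1)}$ query time. These oracles answer yes-or-no questions. Source integration needs a product over all vertices that remain reachable, which would take $n$ membership tests. We know of no earlier structure that computes this product in subquadratic space and sublinear time, even for $k=2$.

*Techniques.* Heavy paths [11] of a depth-first search tree were applied to directed graphs with failures in [12]. Range searching was applied to failures in undirected graphs in [13]. Our bit filters are a simple deterministic form of a standard device, which precomputes a few subgraphs so that one of them omits a given failure [14]. The term *shadow* comes from [15].

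## III. Preliminaries

### A. Notation

The network is a directed graph with a source set $S$. The remaining vertices form the set $C$. Each edge $e$ is live independently with probability $p_e$, and the active vertices are those reachable from $S$ along live edges [2]. The influence reduction $D(B)$ of a plan $B\subseteq C$ is the expected number of active vertices that become inactive when $B$ is deleted.

As in [1], a *sample* consists of a target $t\in C$ and a live-edge graph $H$ on $C$. Its region $R$ is the set of vertices that reach $t$ in $H$. We write $n=|R|$, and $m$ is the number of edges of $H[R]$. Let $q_a$ be the probability that some edge from $S$ to $a$ is live. The *source outcome* $A\subseteq R$ contains each $a$ independently with probability $q_a$.

Let $\Gamma$ be the reverse of $H[R]$, with an extra unblockable root $o$ and an edge $(o,t)$. Blockers outside $R$ have no effect on the sample, so we take $B\subseteq R$.

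**Definition 1 (Shadow).** The shadow $Z(B)$ is the set of vertices of $R$ that are not reachable from $o$ in $\Gamma-B$. It includes $B$.

A path from $o$ that avoids $B$ also avoids $Z(B)$. Hence
$$K\subseteq Z(B)\iff Z(K)\subseteq Z(B).\tag{1}$$

### B. Problem Specification

A plan $B$ *saves* $t$ exactly when $\varnothing\ne A\subseteq Z(B)$. The probability of this event is
$$d(B)=\prod_{a\in R\setminus Z(B)}(1-q_a)-\prod_{a\in R}(1-q_a).\tag{2}$$
Averaging $d(B)$ over $H$ and summing over $t$ gives $D(B)$.

**Definition 2 (Order-$k$ Coverage and Groups).** The order-$k$ coverage $\ell_k(B)$ is the probability that some subset of $B$ of size at most $k$ saves $t$. Two nonempty outcomes are in the same *$k$-group* if the same sets of size at most $k$ save $t$ under both.

Thus $\ell_1$ is the coverage stored in SIG's tree. We have $\ell_1\le\ell_2\le\dots\le d$, and $\ell_k(B)=d(B)$ when $|B|\le k$.

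**Problem 1 (Joint Source Integration).** For fixed $k$, preprocess a sample so that $\ell_k(B)$ can be computed exactly for any plan $B$, without traversing the sample.

Constants hidden in $O$ and $\tilde O$ depend only on $k$. In recursive constructions, logarithms refer to the original $n$. As in [1], arithmetic has unit cost.

### C. Sparse Subgraphs and Range Products

**Lemma 1 (Fault-Tolerant Subgraph [8]).** *For each $j\ge0$, every rooted digraph has a subgraph of maximum in-degree at most $2^j$ with the following property. After any at most $j$ non-root vertices are deleted, the root reaches the same vertices in both graphs.*

For $j=0$, the subgraph is a search tree.

**Lemma 2 (Range Trees [16]).** *Consider $n$ points in a fixed dimension, with weights in a commutative monoid. After $\tilde O(n)$ preprocessing, we can compute the product of the weights in an axis-parallel box, or change one weight, in $\tilde O(1)$ time.*

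## IV. Source-Integrated Orthant Algorithm

### A. Overview

A *ranking* $g$ assigns each vertex either $\infty$ or a tuple of $O(1)$ integers, compared lexicographically. A ranking defined on a subset is extended by $\infty$. For finite $\theta$, we call $[g\le\theta]=\{v:g(v)\le\theta\}$ a *level set*. A *description* of a set is a list of $O(1)$ pairs $(g,\theta)$ whose level sets have that set as their union. The complement of a described set is an orthant.

The recursion needs a more general problem. In this section and in Section V-A, $\Gamma$ is any digraph and $f$ is any ranking on it. Let $X(\theta,B)$ be the set reachable from $[f\le\theta]\setminus B$ in $\Gamma-B$.

**Definition 3 ($k$-Index).** A $k$-index for $(\Gamma,f)$ consists of $\tilde O(1)$ rankings and auxiliary data. Given $\theta$ and $B$ with $|B|\le k$, it returns a description of $X(\theta,B)$ by these rankings in $\tilde O(1)$ time.

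We run depth-first search on $\Gamma$, starting each new tree at an undiscovered vertex of smallest finite rank. Vertices that are never discovered are discarded. A tree is *active* if its root has rank at most $\theta$. The active trees together form $X(\theta,\varnothing)$. Ranking each vertex by the rank of its root therefore gives a $0$-index.

For $k\ge1$, we link each non-leaf vertex to a child with the largest subtree, its *heavy child*. This partitions the forest into *heavy paths*, and each root path meets at most $1+\log_2n$ of them [11]. The *depth* of a heavy path $Q$ is the number of other heavy paths that meet the root path of its top vertex. Its *cell* is the subtree of that top vertex. Cells of equal depth are disjoint.

Fix a query and write $X=X(\theta,B)$. Let $X_0(\theta,B)\subseteq X$ contain the vertices of active trees whose root paths avoid $B$. A heavy path in an active tree is *critical* if it contains a blocker and no proper ancestor of its top is blocked. There are at most $k$ critical paths. A vertex of $X\setminus X_0(\theta,B)$ lies in the cell of the critical path containing its highest blocked ancestor.

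**Algorithm 1: Query$(\theta,B)$**

1. Describe $X_0(\theta,B)$.
2. For each critical path $Q$ with cell $T$:
   - (a) Obtain $X'=X(\theta,B\setminus T)$ from a $(k-1)$-index for $(\Gamma,f)$.
   - (b) Form the *inlet* $W$, consisting of $T\cap[f\le\theta]$ and the vertices of $T$ with an in-neighbor in $X'\setminus T$.
   - (c) Describe $X\cap T$ by Algorithm 2, using rankings on $T$.
   - (d) Enlarge each resulting level set, within $X$, to a level set of a global ranking.
3. Return the level sets from steps 1 and 2(d).

Section IV-B gives the tools for steps 1 and 2(d). Section IV-C handles one cell, and Section IV-D lists what is precomputed.

### B. Building Rankings

An *$r$-filter* is a conjunction of at most $r$ tests, each prescribing one bit of an identifier. For constant $r$ and identifiers of $\tilde O(1)$ bits, there are $\tilde O(1)$ such filters. Given one identifier and $r$ others, we can find a filter that accepts the first and rejects the others by choosing one differing bit for each.

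In the next three lemmas, $r$ is constant. The rankings are built in near-linear time before any query, and the stated level sets are found in $\tilde O(1)$ time.

**Lemma 3 (Gluing).** *Let $I_1,I_2,\dots$ be disjoint sets, each with a key $\kappa_i$ and a ranking $h_i$. There are $\tilde O(1)$ rankings on their union with the following property. Suppose that $\kappa_i$ is finite and $[h_i\le\theta]\subseteq Y$. Suppose also that every other $I_j$ with $\kappa_j\le\kappa_i$ is contained in $Y$, apart from at most $r$ known exceptions. Then we can find a level set that contains $[h_i\le\theta]$ and is contained in $Y$.*

*Proof.* For each $r$-filter, rank $v\in I_j$ by $(\kappa_j,j,h_j(v))$ if the filter accepts $j$ and all entries are finite, and by $\infty$ otherwise. Choose a filter that accepts $i$ and rejects the exceptions, and use the threshold $(\kappa_i,i,\theta)$. ∎

The next lemma extends a level set that covers one point of an interval to the whole interval. It keeps descriptions short while the intervals grow.

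**Lemma 4 (Interval Extension).** *Let $g$ be a ranking on a linearly ordered set. There are $\tilde O(1)$ rankings on this set with the following property. Let $Y$ be given as a union of at most $r$ intervals, let $J$ be one of them, and let $B$ be a given set of at most $r$ points. Suppose that $[g\le\theta]$ meets $J$ and is contained in $Y\cup B$. Then we can find two level sets whose union contains $J$ and is contained in $Y$.*

We call $[g\le\theta]$ a *witness* for $J$.

*Proof.* Number the points from $0$. A dyadic block is an interval $[a2^j,(a+1)2^j)$. Let $I$ be the smallest dyadic block containing $J$. We apply Lemma 3 to the blocks of this length, using the minimum of $g$ on a block as its key.

A block whose key is at most that of $I$ meets $Y\cup B$. It is therefore contained in $Y$ unless it contains a point of $B$ or an endpoint of one of the intervals. This gives at most $3r$ exceptions.

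If $|J|=1$, use a constant local ranking. Otherwise, $J$ contains the two middle points of $I$. Use one local ranking that lists the left half of each block from the middle outward, and one that does the same for the right half. The two parts of $J$ are level sets of these rankings. We precompute the glued rankings for all $O(\log n)$ block lengths. ∎

Let $\prec$ order the forest tree by tree in order of discovery. Within each tree, it is a preorder that visits the heavy child last.

**Lemma 5 (Tree Witnesses).** *There are $\tilde O(1)$ rankings such that, for any $|B|\le k$ and $v\in X_0(\theta,B)$, we can find a level set that contains $v$ and is contained in $X_0(\theta,B)$.*

*Proof.* Give the heavy paths distinct positive identifiers. The signature of a vertex has one field for each depth. This field holds the identifier of the heavy path of that depth on the vertex's root path, or $0$ if there is none. For each $k$-filter on signatures, rank the accepted vertices by their positions in $\prec$.

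Consider a blocker $y$ on a heavy path $Q$. If $Q$ meets the root path of $v$, then $y$ lies below their last common vertex, so the subtree of $y$ follows $v$ in $\prec$. Otherwise, one bit of the field for the depth of $Q$ distinguishes $v$ from the entire subtree of $y$. Take the filter formed by these bits, with the position of $v$ as the threshold. All vertices before $v$ lie in active trees, so this level set is as required. ∎

The set $X_0(\theta,B)$ is a prefix of $\prec$ with at most $k$ subtrees removed. It is thus a union of at most $k+1$ intervals. Lemma 5 supplies a witness for each, and Lemma 4 then gives a description by $2(k+1)$ level sets. This implements step 1.

### C. Solving a Cell

Fix a critical path $Q$ with cell $T$. For $Y\subseteq T$, let $N(Y)$ be its set of out-neighbors in $T$. For a ranking $g$ on $T$, let $g^+(w)$ be the minimum of $g$ over the in-neighbors of $w$ in $T$. Then $N([g\le\theta])=[g^+\le\theta]$.

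We identify the vertices of $Q$ with their positions, counted from the top. Let $x_1<x_2<\cdots$ be the blockers on $Q$. *Segment $i$* consists of the positions after $x_i$ and before the next blocker, if there is one.

The algorithm maintains a set $Y$ consisting of all positions before $x_1$ and a possibly empty suffix of each segment. Write the rest of segment $i$ as $\{x_i+1,\dots,x_i+\delta_i\}$. We call $x_i+a$ *near* if $1\le a\le\delta_i/2$, and *far* if $\delta_i/2<a\le\delta_i$.

For a filter $\phi$ on positions, let $\Gamma_\phi$ be $\Gamma[T]$ with the accepted vertices of $Q$ deleted.

**Algorithm 2: SolveCell$(Q,W,B)$**

1. Let $Y$ be the set of positions before $x_1$.
2. Choose a $3k$-filter $\phi$ that accepts $x_1$ and rejects every far position.
3. Let $U$ be the set reachable in $\Gamma_\phi-B$ from those vertices of $W\cup N(Y)$ that lie in this graph.
4. Let $M=Q\cap(W\cup N(Y)\cup N(U))$.
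5. If $M$ contains no near position, return $Y\cup U$.
6. In each segment that meets $M$, add to $Y$ all positions from the first vertex of $M$ onward. If that segment's suffix was previously empty, record as its witness a level set from the description of $M$ that meets the segment. Go to step 2.

All sets are handled through descriptions. The initial part of $Y$ is a level set of the position ranking. Each nonempty suffix is covered by Lemma 4, always from its original witness.

The graph $\Gamma_\phi$ omits $x_1$, so it contains at most $k-1$ blockers. Step 3 therefore makes one $(k-1)$-index query for each level set describing $W\cup N(Y)$. For steps 5 and 6, we store a balanced tree of range minima along $Q$ for each ranking. It finds the first point of a level set in an interval in $O(\log n)$ time.

### D. Precomputed Rankings

We first build a $(k-1)$-index for $(\Gamma,f)$. For each of its rankings $g$ and each cell $T$, let $g^{\rm in}(w)$, for $w\in T$, be the minimum of $g$ over the in-neighbors of $w$ outside $T$.

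For each cell, the family $\mathcal F_0$ contains these rankings, the restriction of $f$, and the position ranking on $Q$. It suffices to describe $W$. For $i=0,\dots,k$, we proceed as follows.

1. Build $(k-1)$-indexes for $(\Gamma_\phi,g)$ and $(\Gamma_\phi,g^+)$, for every $3k$-filter $\phi$ and every $g\in\mathcal F_i$.
2. Let $\mathcal G_i$ contain $g$ and $g^+$ for every ranking $g$ in $\mathcal F_i$ or in one of these indexes.
3. Let $\mathcal F_{i+1}$ contain $\mathcal G_i$ and the rankings of Lemma 4, with $r=k+1$, for the restriction to $Q$ of each member of $\mathcal G_i$.

For step 2(d) of Algorithm 1, we apply Lemma 3 with $r=k$ to the cells of each depth. We do so for every ranking $g$ of Lemma 5 and every index $j$. The key of a cell is the value of $g$ at its top. Its local ranking is the $j$th member of its family $\mathcal F_{k+1}$, or identically $\infty$ if there is no such member.

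The rankings of the $k$-index are these glued rankings and those used for $X_0$.

## V. Analysis of Joint Source Integration

We first prove that the construction is a $k$-index. We then identify the outcome groups and compute the protection probabilities.

### A. Orthant Representation

Step 2(a) of Algorithm 1 ignores the blockers inside the cell. The following lemma shows that this does not affect the inlet.

**Lemma 6 (Inlets).** *For a critical path with cell $T$, the set $X\cap T$ is exactly the set reachable from $W\setminus B$ in $\Gamma[T]-B$.*

*Proof.* Consider a path that certifies membership in $X\cap T$. Its maximal final subpath inside $T$ starts in $W$, because $X\subseteq X'$. This proves one inclusion.

For the other, it suffices to show that every $u\in X'\setminus T$ with an edge into $T$ belongs to $X$. Consider the moment just after the depth-first search finishes the top of $T$. All of $T$ is finished, and the stack holds the proper ancestors of the top. These ancestors lie in $X$ because the path is critical.

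At no moment does an edge lead from a finished vertex to an undiscovered one. Hence $u$ is not finished, since otherwise it would have finished before any vertex of $T$ was discovered.

Take a path from $[f\le\theta]$ to $u$ that avoids $B\setminus T$. If it has no finished vertex, it avoids $T$ and hence $B$. Otherwise, the vertex after its last finished vertex is on the stack, and so lies in $X$. From there, the path avoids $T$ and hence $B$. In both cases, $u\in X$. ∎

**Lemma 7 (Cell Correctness).** *Given the $(k-1)$-indexes of Section IV-D, Algorithm 2 returns a description of $X\cap T$ by rankings of $\mathcal F_{k+1}$ in $\tilde O(1)$ time.*

*Proof.* *The filter exists.* Suppose that $\delta_i\ge1$, and let $2^j$ be the largest power of two not exceeding $\lceil\delta_i/2\rceil$. The far positions of segment $i$ form an interval of $\lceil\delta_i/2\rceil<2^{j+1}$ points. They meet at most three dyadic blocks of length $2^j$. Each far position exceeds $x_1$ by at least $\lfloor\delta_i/2\rfloor+1\ge2^j$, so none of these blocks contains $x_1$. One bit test per block accepts $x_1$ and rejects that block. At most $3k$ tests are used.

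*The descriptions stay valid.* After step 6, we have $M\subseteq Y\cup B$. Since $Y$ only grows, a recorded witness remains a witness in all later rounds.

We claim that if a round starts with $i$ nonempty suffixes, then $W$ and $Y$ are described by $\mathcal F_i$. This holds initially. In such a round, the indexes needed in step 3 have been built, and $U$ and $M$ are described by members of $\mathcal G_i$, restricted to $Q$ in the case of $M$. A new witness thus yields rankings in $\mathcal F_{i+1}$, and it raises the number of nonempty suffixes. An old suffix keeps its witness and needs no new rankings. This proves the claim.

Since $i\le k$, all rankings used lie in $\mathcal F_{k+1}$. The description of $Y$ always has at most $2k+1$ level sets, and $U$ is recomputed in each round. Thus descriptions do not accumulate across rounds.

*The algorithm stops quickly.* No $\delta_i$ ever increases. A round that does not return finds a near position in some segment $i$, and so more than halves $\delta_i$. There are $O(k\log n)$ rounds, each taking $\tilde O(1)$ time.

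*The output is correct.* Lemma 6 and induction over the rounds give $Y\cup U\subseteq X$ and $M\setminus B\subseteq X$. Here we use that step 6 follows only unblocked parts of $Q$.

At termination, take any $w\in(W\cup N(Y)\cup N(U))\setminus B$. If $w$ is a vertex of $\Gamma_\phi$, then $w\in U$. Otherwise, $w$ is an accepted position in $M$. It is not far by the choice of $\phi$, and it is not near by the stopping test. Hence $w\in Y$. The set $Y\cup U$ therefore contains $W\setminus B$ and is closed under the edges of $\Gamma[T]-B$. By Lemma 6, it equals $X\cap T$. ∎

**Theorem 1 (Orthant Representation).** *Fix $k\ge0$. For every digraph $\Gamma$ with $n$ vertices and $m$ edges and every ranking $f$, a $k$-index of size $\tilde O(n)$ can be built deterministically in $\tilde O(n+m)$ time.*

*In particular, every sample has $\tilde O(1)$ rankings with the following property. Given $B$ with $|B|\le k$, we can find in $\tilde O(1)$ time a constant number of them, $g_1,\dots,g_c$, and thresholds $\theta_1,\dots,\theta_c$ such that*
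$$Z(B)=\{v\in R:\ g_1(v)>\theta_1,\ \dots,\ g_c(v)>\theta_c\}.\tag{3}$$

*Proof.* We use induction on $k$. Section IV-A gives the case $k=0$.

We first justify step 2(d). The top of a critical cell $T$ lies in $X_0(\theta,B\setminus T)$. Let $g$ be the ranking that Lemma 5 provides for this vertex and the blocker set $B\setminus T$. Consider another cell $T'$ of the same depth whose key under $g$ is at most that of $T$. Its top also lies in $X_0(\theta,B\setminus T)$, and it has no ancestor in $T$. Thus $T'\subseteq X_0(\theta,B)\subseteq X$ unless $T'$ contains a blocker. There are at most $k$ such exceptions, so Lemma 3 applies with $Y=X$.

Every returned level set is now contained in $X$. Together they contain $X_0(\theta,B)$ and, by Lemma 7, the part of $X$ in every critical cell. Their union is therefore $X$. Their number is at most $c_k$, where $c_0=1$ and
$$c_k=2(k+1)+k\bigl[2k+1+c_{k-1}(c_{k-1}+2k+2)\bigr].$$
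The query makes $\tilde O(1)$ calls to $(k-1)$-indexes and does $\tilde O(1)$ other work.

Each passage from $\mathcal F_i$ to $\mathcal F_{i+1}$ multiplies the number of rankings by $\tilde O(1)$, and there are $k+1$ passages. Each cell thus needs $\tilde O(1)$ rankings and $\tilde O(1)$ recursive indexes on subgraphs of itself. Every vertex lies in $O(\log n)$ cells. The cells therefore have $O(n\log n)$ vertices in total, and $O(m\log n)$ edges have their heads in them, counted with multiplicity. The induction hypothesis gives the time and space bounds. The gluing produces $\tilde O(1)$ global rankings.

For (3), apply the index to the graph of Section III-A with $f(o)=0$ and $f=\infty$ elsewhere. ∎

### B. Coverage Representation

We return to the graph $\Gamma$ of a sample. For single blockers, SIG replaces an outcome by one vertex, its lowest common ancestor in the dominator tree. The next theorem provides the replacement for $k$ blockers.

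**Theorem 2 (Gates).** *Let $k\ge1$, and let $B_1,\dots,B_r\subseteq R$ be one or more sets of size at most $k$. Then*
$$\bigcap_i Z(B_i)=Z(K)$$
*for a set $K\subseteq\bigcup_iB_i$ with $|K|\le2^{k-1}$.*

*Proof.* Let $F=\bigcap_iZ(B_i)$. Let $K$, the *gate* of $F$, contain the vertices of $F$ that have an in-neighbor outside $F$ in $\Gamma$. Every path from $o$ into $F$ meets $K$, so $F\subseteq Z(K)$. The reverse inclusion follows from (1).

For $a\in K$, choose an in-neighbor $u\notin F$ and an index $i$ with $u\notin Z(B_i)$. Some path from $o$ to $u$ avoids $B_i$, and it therefore avoids $F$. Since $a\in Z(B_i)$, we must have $a\in B_i$.

Form $\Gamma'$ by deleting all edges with tails in $F$, and then adding a new vertex $z$ with an edge from each vertex of $K$. Delete $B_i\setminus\{a\}$ from $\Gamma'$. The vertex $a$ is still reachable through $u$. No other $a'\in K$ is reachable. Indeed, a path to $a'$ in $\Gamma'$ cannot pass through $a$, so it would avoid all of $B_i$, contrary to $a'\in Z(B_i)$.

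After these at most $k-1$ deletions, $z$ is reachable only by the edge $(a,z)$. The subgraph of $\Gamma'$ given by Lemma 1 with $j=k-1$ must therefore contain $(a,z)$ for every $a\in K$. Hence $|K|\le2^{k-1}$. ∎

### C. Exact Integration and Complexity

**Theorem 3 (Joint Source Integration).** *Fix $k\ge1$. A sample can be preprocessed deterministically, in $\tilde O(n+m)$ time, into a structure of size $\tilde O(n)$ that supports the following operations.*

1. *Compute $d(B)$ exactly for any plan with $|B|\le k$, in $\tilde O(1)$ time.*
2. *Compute $\ell_k(B)$ exactly for any nonempty plan, in $\tilde O(|B|^{2^k+k})$ time.*
3. *Change one probability $q_a$, in $\tilde O(1)$ time.*

*Proof.* Let $s=2^{k-1}\ge k$, and build an $s$-index. For every tuple of at most $c_s$ of its rankings, build a range tree on $R$. Its coordinates are these rankings, and the weight of $a$ is $1-q_a$. There are $\tilde O(1)$ tuples, so Lemma 2 gives the preprocessing bounds and operation 3.

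For $|B|\le s$, equation (3) writes $R\setminus Z(B)$ as the disjoint union of the boxes
$$\{g_1>\theta_1,\ \dots,\ g_{i-1}>\theta_{i-1},\ g_i\le\theta_i\},\qquad i=1,\dots,c.$$
Their products give the first term of (2), and the product over $R$ gives the second. This proves operation 1, even for $|B|\le s$. No division is used, so $q_a=1$ is allowed.

For operation 2, fix $B$ and define the *type* of a set $A\subseteq R$ by
$$\tau(A)=\{B'\subseteq B:\ |B'|\le k,\ A\subseteq Z(B')\}.$$
Let $\mathcal T$ be the family of nonempty types that occur. For $\tau\in\mathcal T$, put $F_\tau=\bigcap_{B'\in\tau}Z(B')$. Every set of type $\tau$ is contained in $F_\tau$, so $F_\tau$ itself has type $\tau$.

By Theorem 2, $F_\tau=Z(K)$ for some $K\subseteq B$ with $|K|\le s$. By (1), this $K$ also has type $\tau$. We can therefore list $\mathcal T$ by computing $\tau(K)$ for all $K\subseteq B$ with $|K|\le s$, using (3) for the membership tests.

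Every $K$ of type $\tau$ satisfies $Z(K)\subseteq F_\tau$, and one of the listed sets attains equality. Thus we can compute
$$\mu_\tau:=\Pr[\varnothing\ne A\subseteq F_\tau]=\max\{d(K):K\subseteq B,\ |K|\le s,\ \tau(K)=\tau\}.$$
Let $\lambda_\tau=\Pr[A\ne\varnothing,\ \tau(A)=\tau]$. The condition $A\subseteq F_\tau$ is equivalent to $\tau(A)\supseteq\tau$, so
$$\lambda_\tau=\mu_\tau-\sum_{\tau'\in\mathcal T,\ \tau'\supsetneq\tau}\lambda_{\tau'},\qquad \ell_k(B)=\sum_{\tau\in\mathcal T}\lambda_\tau.\tag{4}$$
We evaluate (4) in decreasing order of $|\tau|$. There are $O(|B|^s)$ types, and comparing two takes $O(|B|^k)$ time. The total is $\tilde O(|B|^{2s+k})$. ∎

For $k=1$ and $B=R$, the weights $\lambda_\tau$ are exactly the tree weights of SIG. For every $k$, the values $d(B)$ and $\ell_k(B)$ are conditional expectations, given $(t,H)$, of the corresponding protection indicators. As in [1], they have the same means as those indicators and no larger variance.

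The same index also extends the dominator subtree counts of [3] to several blockers.

**Corollary 1 (Saved Vertices in a Live-Edge Graph).** *Fix $k$. A live-edge graph with $n$ vertices, $m$ edges, and sources $S$ can be preprocessed in $\tilde O(n+m)$ time into $\tilde O(n)$ space, so that the exact number of vertices saved by any $k$ blockers is returned in $\tilde O(1)$ time.*

*Proof.* Apply Theorem 1 with $f=0$ on $S$ and $f=\infty$ elsewhere. Count $X(0,B)$ with the boxes above, using unit weights and addition. Subtract the result from $|X(0,\varnothing)|$. ∎

## VI. Lower Bounds

The first result shows that a structure with one weight per outcome group cannot have near-linear size when $k\ge2$. For $k\ge3$, the groups can outnumber the plans of size $k$.

**Theorem 4 (Number of Groups).** *Fix $k\ge1$. Every sample has at most $n^{2^{k-1}}$ $k$-groups, and there are samples with $\Omega(n^{2^{k-1}})$ of them.*

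*Proof.* For a nonempty outcome $A$, let $F_A$ be the intersection of all shadows $Z(B)\supseteq A$ with $|B|\le k$. There is at least one such shadow, namely $Z(\{t\})=R$. For $|B|\le k$, we have $A\subseteq Z(B)$ exactly when $F_A\subseteq Z(B)$. Thus $F_A$ determines the group. By Theorem 2, $F_A$ is determined by a nonempty set of at most $2^{k-1}$ vertices. This gives the upper bound.

For the lower bound, let $\Gamma-o$ be a complete binary out-tree of height $k-1$ rooted at $t$, with $\nu$ children added below each leaf. Then $n=2^k-1+2^{k-1}\nu$. Consider the $\nu^{2^{k-1}}$ outcomes that contain exactly one added child of each leaf.

Let $A\ne A'$ be two of them, and choose $a\in A\setminus A'$. Block $a$ and the siblings of the $k-1$ non-root vertices on the path from $t$ to the parent of $a$. This plan has size $k$. Its shadow contains $A$ but not $A'$, so the two outcomes lie in different groups. ∎

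Two rankings suffice for single blockers. The next result shows that the number of rankings must grow with both $k$ and $n$ in general. Its second part is the classical argument for scrambling sets of orders [17].

**Theorem 5 (Number of Rankings).** *Suppose that $\rho$ rankings express every shadow of at most $k$ blockers in the form (3). There are samples that require $\rho\ge2^k$. For $k=2$ and $n\ge4$, there are samples that require $\rho\ge1+\log_2\log_2(n-1)$.*

*Proof.* Let $\Gamma-o$ be a complete binary out-tree of height $k$. For each leaf $v$, some $k$ blockers cut off every leaf except $v$. Some ranking must therefore place $v$ strictly before all other leaves. These $2^k$ rankings are distinct.

Next, let $\Gamma-o$ be an out-star with $n-1$ leaves, and break ties in each ranking arbitrarily. For distinct leaves $u,v,w$, the plan $\{u,w\}$ shows that some ranking places $v$ before both $u$ and $w$. Applying the Erdős–Szekeres theorem $\rho-1$ times gives at least $(n-1)^{1/2^{\rho-1}}$ leaves on which all rankings agree up to reversal. Among three such leaves, the middle one would never come first. Hence $(n-1)^{1/2^{\rho-1}}\le2$. ∎

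## VII. Conclusion

Source integration extends from single blockers to any fixed number of blockers acting together, with polylogarithmic overhead. The outcome groups become too numerous to list, but the shadows remain orthants of constant dimension. Exact protection probabilities then reduce to range products.

These results are theoretical. The constants and logarithmic exponents grow rapidly with $k$, and we make no claim of practical speed. SIO also scores plans without selecting an optimal one. A natural next question is whether $2^{O(k)}\log^{O(1)}n$ rankings suffice, with an exponent independent of $k$.
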